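# Radial Tail Repair Revisited: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial Tail Repair (Cherkaoui, Halconruy and Ocello, 2026) corrects the extreme samples of a generative model by matching two fitted Pareto tails. Its main theorem bounds the error of the resulting radial map, uniformly over a growing range of radii. The original proof uses four lemmas and a decomposition around an oracle map. We prove the same theorem from one lemma and one identity. The identity writes the error of the map in terms of the errors of the two fitted survival functions. The lemma bounds each of these through a single inequality for binomial counts. The proof is self-contained, gives the original rate under the original hypotheses, and allows the radial laws to have atoms.

## 1 Introduction

A generative model that fits typical observations well may still produce too few large ones. Cherkaoui et al. (2026) address this after training: they fit Pareto tails to the norms of reference and generated samples, then move each generated extreme along its ray to the matching reference quantile.

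Their main theorem, *Consistency of the estimated radial correction*, gives a rate for the error of this map. The proof works on the quantile scale. It introduces a threshold-dependent oracle map and compares it with the fitted map, parameter by parameter. It then expands the true map to second order to compare it with the oracle. Yet the data enter only through two separate fits of a survival function, which suggests a question:

> *Can the error of the map be read directly from the errors of the two fits?*

In this note, we show that it can. A fitted Pareto tail is a straight line in log–log coordinates, so the horizontal distance from a point to this line is its vertical distance divided by the absolute slope. This converts a quantile error into a survival error with no remainder. The oracle map is then unnecessary, and we need only the order of magnitude of the true map.

## 2 Related Work

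The estimator and the theorem are due to Cherkaoui et al. (2026), whose proof is the only earlier one we know. Our argument borrows from two classical lines of research.

The first is *tail estimation under second-order conditions*. The fits go back to Hill (1975) and Weissman (1978), and rates under a polynomial remainder to Hall (1982). Goldie and Smith (1987) and Smith (1987) treat deterministic thresholds. Writing the Hill estimator as an integral of the empirical tail is standard; see Resnick and Stărică (1998) or Kulik and Soulier (2011, Section 2.3). We bound this integral by integrating a pointwise standard deviation, a device familiar from the study of empirical Wasserstein distances (del Barrio et al., 1999; Bobkov and Ledoux, 2019).

The second is the *estimation of quantile–quantile maps*. To first order, the error of such a map is a difference of two distribution-function errors divided by a density (Doksum, 1974). Identity (3) below is a log–log version of this principle, and it is exact for Pareto fits. Our contribution is to combine these ideas into a shorter proof. None of the cited results is assumed.

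## 3 Methodology

We recall the two steps of the method that the theorem concerns. Let $P$ be the reference law and $Q$ the generated law. For $D\in\{P,Q\}$, let $R^D_1,\dots,R^D_{n_D}$ be i.i.d. nonnegative radii with survival function $S_D(r)=\mathbb P(R_1^D>r)$. The target is the monotone map

$$
T_R(r)=\inf\{y\ge 0:\ S_P(y)\le S_Q(r)\}.
$$

The sample sizes $n_D$ and the common threshold $u=u_n$ depend on an index $n\to\infty$.

**Model: fit the two tails.** Let $N_D$ be the number of radii $R^D_i$ above $u$, and let $m_D=n_DS_D(u)$ be its mean. When $N_D\ge1$, set

$$
\widehat\pi_D=\frac{N_D}{n_D},\qquad
\widehat\alpha_D=\frac{N_D}{\sum_{i:\,R_i^D>u}\log(R_i^D/u)},\qquad
\widehat S_D(x)=\widehat\pi_D\Big(\frac xu\Big)^{-\widehat\alpha_D}.
$$

We use the last formula for every $x>0$, including $x<u$.

**Repair: match the fitted tails.** For $r\ge u$, the estimated map is

$$
\widehat T_R(r)=u\Big(\frac{\widehat\pi_P}{\widehat\pi_Q}\Big)^{1/\widehat\alpha_P}\Big(\frac ru\Big)^{\widehat\alpha_Q/\widehat\alpha_P},
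\qquad\text{so that}\qquad
\widehat S_P\big(\widehat T_R(r)\big)=\widehat S_Q(r).
\tag{1}
$$

If $N_PN_Q=0$, put $\widehat T_R(r)=r$. The error to be bounded is $\Delta_n(r)=\log\widehat T_R(r)-\log T_R(r)$.

## 4 Theoretical justification

We state the theorem and explain the mechanism here. The complete proof is in Appendix B. The tail assumption is the original one.

**(H)** There are positive constants $c_D,\alpha_D,\rho_D,K,r_0$ such that, for $D\in\{P,Q\}$ and $r\ge r_0$,

$$
S_D(r)=c_Dr^{-\alpha_D}\big(1+\eta_D(r)\big),\qquad |\eta_D(r)|\le Kr^{-\rho_D}.
$$

Write

$$
\rho=\min(\rho_P,\rho_Q),\qquad
\rho_\star=\min\{\rho_Q,\ \rho_P\min(1,\alpha_Q/\alpha_P)\},\qquad
\varepsilon_n=m_P^{-1/2}+m_Q^{-1/2}+u_n^{-\rho}.
$$

**Theorem 1** (Cherkaoui, Halconruy and Ocello, 2026). *Assume (H), and let $u_n\to\infty$ be deterministic thresholds for which $m_P,m_Q\to\infty$. For every sequence $r_n\ge u_n$,*

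$$
\sup_{u_n\le r\le r_n}|\Delta_n(r)|=\mathrm O_P\big(\varepsilon_n(1+\log r_n)\big)+\mathrm O\big(u_n^{-\rho_\star}\big).
\tag{2}
$$

*In particular, if $\varepsilon_n\log r_n\to0$, then $\sup_{u_n\le r\le r_n}|\widehat T_R(r)/T_R(r)-1|\to0$ in probability.*

To see the mechanism, define the logarithmic error of each fit,

$$
E_D(x)=\log\frac{\widehat S_D(x)}{S_D(x)}.
$$

If $S_P$ is continuous, then $S_P(T_R(r))=S_Q(r)$ for large $r$. Together with (1), this gives

$$
\widehat\alpha_P\,\Delta_n(r)=E_P\big(T_R(r)\big)-E_Q(r).
\tag{3}
$$

The theorem therefore follows from a one-sample bound on $E_D$, applied twice. We add three observations.

1. *Origin of the exponent $\rho_\star$.* The reference fit is evaluated at $T_R(r)\asymp r^{\alpha_Q/\alpha_P}$, where the remainder in (H) is $\mathrm O(r^{-\rho_P\alpha_Q/\alpha_P})$. If $\alpha_Q<\alpha_P$, this point can lie far below the threshold, which explains why $\rho_\star$ can be smaller than $\rho$.

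2. *Atoms.* The appendix of Cherkaoui et al. assumes continuous survival functions. We do not need this, since at an atom (3) becomes a two-sided inequality that serves equally well.

3. *Exact Pareto tails.* The same argument gives their parametric rate at a fixed threshold (Appendix B.3).

## 5 Discussion

**One inequality controls both fitted parameters.** The original proof uses three lemmas for the parameters. They control the fluctuations of the counts and log-excesses, the first two conditional moments of the log-excess, and the resulting errors, including that of $\widehat\alpha_Q/\widehat\alpha_P$. We keep two of its ingredients, the binomial variance and the tail-integral formula, but apply the second to the empirical tail. Inequality (5) below then covers bias and variance together. Its value at zero controls the exceedance count, and its integral controls the sum of log-excesses. No conditional moment or ratio of tail indices has to be estimated.

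**The map needs no separate bias analysis.** The fourth original lemma expands $T_R$ to second order and compares it with the oracle map. A four-term decomposition then assembles the estimates, and this also requires a bound on $\log(S_P(u)/S_Q(u))$. Identity (3) and the crude estimate $T_R(r)\asymp r^{\alpha_Q/\alpha_P}$ replace these steps.

**The threshold remains deterministic.** As in the original theorem, we do not cover a threshold selected from the fitting sample.

## 6 Conclusion

The consistency of Radial Tail Repair reduces to the relative accuracy of a single Pareto fit. At the rate required, that accuracy follows from the mean and variance of a binomial count.

---

# Supplementary Materials

## A Notation

We write $f(y-)$ for a left limit. The letter $C$ denotes a constant that depends only on the constants in (H) and may change between occurrences. We write $a\asymp b$ when $C^{-1}\le a/b\le C$.

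## B Theoretical analysis

Enlarge $r_0$ so that $r_0\ge1$ and $|\eta_D|\le1/2$ on $[r_0,\infty)$ for both laws. Take $n$ large enough that $u\ge r_0$ and $S_Q(u)<S_P(r_0)$. Note that $\varepsilon_n\to0$.

### B.1 Model: the error of one Pareto fit

**Lemma 2** (Fitted survival function). *Under the hypotheses of Theorem 1, fix $D\in\{P,Q\}$. Then $\mathbb P(N_D\ge1)\to1$ and $\widehat\alpha_D\to\alpha_D$ in probability. Moreover, there are nonnegative random variables $Z_n^D=\mathrm O_P(1)$ such that, on $\{N_D\ge1\}$,*

$$
|E_D(x)|\le Z_n^D\,\varepsilon_n\Big(1+\Big|\log\frac xu\Big|\Big)+2Kx^{-\rho_D}
\qquad\text{for all }x\ge r_0.
\tag{4}
$$

*Proof.* Write $\alpha=\alpha_D$ and $p=c_Du^{-\alpha}$, so that $m_D\le2n_Dp$. Consider the normalized count

$$
G(s)=\frac1{n_Dp}\sum_{i=1}^{n_D}\mathbf 1\{R_i^D>ue^s\},\qquad s\ge0.
$$

By (H), and since a binomial variance is at most the mean,

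$$
\mathbb E\,G(s)=e^{-\alpha s}\big(1+\eta_D(ue^s)\big),
\qquad
\operatorname{Var}G(s)\le\frac{\mathbb E\,G(s)}{n_Dp}\le\frac{4e^{-\alpha s}}{m_D}.
$$

The mean absolute error is at most the standard deviation plus the absolute bias, so

$$
\mathbb E\,\big|G(s)-e^{-\alpha s}\big|
\le 2m_D^{-1/2}e^{-\alpha s/2}+Ku^{-\rho}e^{-\alpha s}
\le(2+K)\,\varepsilon_n\,e^{-\alpha s/2}.
\tag{5}
$$

Evaluate (5) at $s=0$, and also integrate it over $s\ge0$ using Tonelli's theorem. Markov's inequality then gives

$$
\frac{N_D}{n_Dp}=G(0)=1+\mathrm O_P(\varepsilon_n),
\qquad
\frac1{n_Dp}\sum_{i:\,R_i^D>u}\log\frac{R_i^D}{u}=\int_0^\infty G(s)\,\mathrm ds=\frac1\alpha+\mathrm O_P(\varepsilon_n).
$$

The first relation shows that $\mathbb P(N_D\ge1)\to1$ and $\log G(0)=\mathrm O_P(\varepsilon_n)$. Dividing it by the second gives $\widehat\alpha_D=\alpha+\mathrm O_P(\varepsilon_n)$. Finally, on $\{N_D\ge1\}$, the definitions give

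$$
E_D(x)=\log G(0)-(\widehat\alpha_D-\alpha)\log\frac xu-\log\big(1+\eta_D(x)\big).
$$

Since $|\log(1+t)|\le2|t|$ for $|t|\le1/2$, this proves (4) with $Z_n^D=(|\log G(0)|+|\widehat\alpha_D-\alpha|)/\varepsilon_n$ on $\{N_D\ge1\}$ and $Z_n^D=0$ elsewhere. ∎

### B.2 Repair: proof of Theorem 1

Let $r\ge u$ and $y=T_R(r)$, which is finite because $S_Q(r)>0$. Right-continuity gives $S_P(y)\le S_Q(r)<S_P(r_0)$, so $y>r_0$. Since $S_P(x)>S_Q(r)$ for $0\le x<y$, we have

$$
S_P(y)\le S_Q(r)\le S_P(y-).
\tag{6}
$$

As $|\eta_D|\le1/2$, it follows that $c_Py^{-\alpha_P}/(c_Qr^{-\alpha_Q})\in[1/3,3]$. Hence $y\asymp r^{\alpha_Q/\alpha_P}$ and, because $1\le u\le r$,

$$
\Big|\log\frac yu\Big|+\log\frac ru\le C(1+\log r),
\qquad
y^{-\rho_P}+r^{-\rho_Q}\le Cr^{-\rho_\star}.
\tag{7}
$$

Work on the event $A_n=\{N_P\ge1,\ N_Q\ge1,\ \widehat\alpha_P\ge\alpha_P/2\}$. It does not depend on $r$, and $\mathbb P(A_n)\to1$ by Lemma 2. Since $\widehat S_P$ is a power function, (1) gives

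$$
\widehat\alpha_P\,\Delta_n(r)
=\log\frac{\widehat S_P(y)}{\widehat S_P(\widehat T_R(r))}
=\log\frac{\widehat S_P(y)}{\widehat S_Q(r)}
=\log\frac{\widehat S_P(y)}{S_Q(r)}-E_Q(r).
$$

By (6), the term $\log(\widehat S_P(y)/S_Q(r))$ lies between $E_P(y-)$ and $E_P(y)$. In particular, (3) holds when $S_P$ is continuous at $y$. In all cases this term obeys the bound (4) for $D=P$ at $x=y$, because the right-hand side of (4) is continuous in $x$ and $y>r_0$.

Applying (4) also to $E_Q(r)$ and using (7), we obtain, on $A_n$,

$$
|\Delta_n(r)|\le C\,(Z_n^P+Z_n^Q)\,\varepsilon_n(1+\log r)+Cr^{-\rho_\star}
\qquad\text{for all }r\ge u.
$$

Taking the supremum over $[u_n,r_n]$ proves (2), since an event of vanishing probability does not affect an $\mathrm O_P$ bound.

If $\varepsilon_n\log r_n\to0$, then (2) shows that $M_n=\sup_{u_n\le r\le r_n}|\Delta_n(r)|$ tends to zero in probability. Therefore

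$$
\sup_{u_n\le r\le r_n}\bigg|\frac{\widehat T_R(r)}{T_R(r)}-1\bigg|\le e^{M_n}-1\overset{P}{\longrightarrow}0.
\qquad∎
$$

### B.3 The exact Pareto case

This remark is not needed for Theorem 1. Suppose that $u$ is fixed, that $S_D(r)=\pi_D(r/u)^{-\alpha_D}$ for $r\ge u$ with $\pi_D\in(0,1)$, and that $\underline n=\min(n_P,n_Q)\to\infty$. The proof of Lemma 2 applies with $r_0=u$, $K=0$ and $\varepsilon_n=m_P^{-1/2}+m_Q^{-1/2}=\mathrm O(\underline n^{-1/2})$.

For $r>u_\star=u\max\{1,(\pi_Q/\pi_P)^{1/\alpha_Q}\}$, we have

$$
T_R(r)=u(\pi_P/\pi_Q)^{1/\alpha_P}(r/u)^{\alpha_Q/\alpha_P}>u.
$$

Thus (3) and (4) give, for any $r_n>u_\star$,

$$
\sup_{u_\star<r\le r_n}|\Delta_n(r)|=\mathrm O_P\Big(\underline n^{-1/2}\big(1+\log(r_n/u)\big)\Big).
$$
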